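# Stochastic Bandits with Graph Feedback When Changes Are Confined to Unknown Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

In piecewise-stationary bandits with a feedback graph of independence number $\alpha$, the worst-case dynamic regret over $T$ rounds and $L$ stationary segments is $\tilde\Theta(\sqrt{\alpha LT})$ at long horizons. We show that the product $\alpha L$ splits when the changes are local in the graph, even if their location is unknown. Assume that the graph is known and has all self-loops, and that the changes are oblivious. If they are confined to an unknown set of arms, of any size, with independence number at most $\kappa$, then for $T\ge\alpha^3L$ the minimax regret on every such graph is
$$\tilde\Theta\Big(\sqrt{(\kappa L+\alpha\min\{\kappa,L\})\,T}\Big).$$
For an unknown clique this is $\tilde\Theta(\sqrt{(\alpha+L)T})$. One algorithm, given only the graph and $T$, attains this rate. At long horizons it is also optimal up to logarithmic factors when the region is occasionally replaced, and when every arm has its own budget of at least four changes. It runs in polynomial time on undirected graphs. The version for directed graphs takes exponential time and rests on a container lemma for sets of small independence number.

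## 1 Introduction

In bandits with graph feedback, the $K$ arms are the vertices of a graph, and playing an arm also reveals the rewards of its neighbors (Mannor and Shamir 2011; Caron et al. 2012). Lu, Hu, and Zhang (2021) asked how much these side observations help when the rewards change over time. For $L$ stationary segments they obtained $\tilde O(\sqrt{\alpha LT})$ dynamic regret when $L$ is known, treating the minimum gap as a constant. For unknown $L$ and undirected graphs they obtained $\tilde O(\sqrt{\theta LT})$, where $\theta\ge\alpha$ is the clique covering number.

These bounds charge every change for the whole graph. Yet the graph usually records which arms are similar, and similar arms tend to change together. If one product category goes in and out of fashion, must the learner pay for the entire catalogue each time?

The difficulty is that the learner is not told which region is volatile. Remembering the arms that have changed is not enough, because the region can be large and each change can hit a new arm. For example, take a complete multipartite graph with parts of size $\alpha$, and a region consisting of one unknown arm from each part. This region is a clique, but it takes $(K/\alpha)\log_2\alpha$ bits to describe. The learner also cannot rely on a volatile arm to watch the others, since that arm may become too poor to play.

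We show that the size of the region affects only logarithmic factors. Throughout, the graph is fixed, known, possibly directed, and has all self-loops, and the reward distributions are chosen in advance. Given only the graph and $T$, one algorithm attains all the following bounds.

| Changes ($L$ segments in total) | Dynamic regret, up to logarithmic factors |
|---|---|
| arbitrary | $\sqrt{\alpha LT}$ |
| inside an unknown clique | $\sqrt{(\alpha+L)T}$ |
| inside an unknown region of independence number at most $\kappa$ | $\sqrt{(\kappa L+\alpha\min\{\kappa,L\})T}$ |
| inside $m$ such regions in succession, with arbitrary changes at the transitions | $\sqrt{(\kappa L+\alpha\min\{m\kappa,L\})T}$ |
| arm $a$ changes at most $b_a\ge4$ times | $\sqrt{\Psi(b)T}$ |

Here $\Psi$ is an entropy-like functional of the graph (Definition 2). The upper bounds hold for every $T$, with no assumption on gaps or segment lengths. Each is minimax optimal up to logarithmic factors on every graph once $T\ge\alpha^3L$, or $T\ge\alpha^3\sum_ab_a$ for the last row.

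The algorithm does not try to identify the region. It looks for a superset of the region that can be watched by playing a few good arms. We prove that a suitable superset always has a description of $\tilde O(\kappa)$ bits, so it can be learned from $\tilde O(\kappa)$ unexpected changes.

Our algorithm takes polynomial time on undirected graphs and exponential time on directed ones. The first row is attained in polynomial time on directed graphs too. That special case answers the question with which Lu, Hu, and Zhang (2021) open their list of future work, but our main contribution is the remaining rows.

## 2 Related Work

For stationary rewards, Buccapatnam, Eryilmaz, and Shroff (2014) explore through fractional dominating sets, and Cohen, Hazan, and Koren (2016) obtain independence-number bounds on directed graphs. Alon et al. (2017) treat adversarial rewards. Kocák and Carpentier (2023) show that $\sqrt{\alpha T}$ need not be the minimax rate when $T\ll\alpha^3$, so our lower bounds need a condition on the horizon.

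For non-stationary multi-armed bandits, Garivier and Moulines (2011) analyze algorithms tuned with $L$. Auer, Gajane, and Ortner (2019), Chen et al. (2019), and Wei and Luo (2021) remove this knowledge. Later work counts only switches of the best arm or significant shifts (Abbasi-Yadkori, György, and Lazić 2023; Suk and Kpotufe 2022), or studies oblivious adversarial rewards (Zhang 2026). These measures do not record where changes occur, and they are incomparable with ours.

The closest work in motivation is that of Levy, Touitou, and Rosenberg (2026), who give separate change budgets to *known* classes of arms in multi-armed bandits. On edgeless graphs, our last row corresponds to singleton classes, and we claim no priority for that case. Arm-specific non-stationarity also appears in Slivkins (2014) and in the local restarts of Besson et al. (2022). Azizi et al. (2022) learn an unknown set of optimal arms of small *cardinality*. To our knowledge, no earlier result covers an unknown region whose only restriction is its independence number.

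We borrow several techniques.

- Randomly started blocks of consecutive samples come from Auer, Gajane, and Ortner (2019).
- The restart schedule is that of Luby, Sinclair, and Zuckerman (1993).
- Our two subroutines adapt Winnow and the halving algorithm (Littlestone 1988). The first is also close to online set cover (Alon et al. 2009).
- Lemma 1 is in the spirit of graph containers (Kleitman and Winston 1982) and the clique versus independent set protocol of Yannakakis (1991).

## 3 Preliminary

Let $G$ be a directed graph on $V=[K]$ with all self-loops, and let $K,T\ge2$. We write $N(a)$ and $N^-(a)$ for the out- and in-neighborhoods of $a$. A set is independent if no edge, in either direction, joins two distinct members. Let $\alpha(U)$ be the largest size of an independent subset of $U$, with $\alpha(\varnothing)=0$ and $\alpha=\alpha(V)$. For a vector $z$, put $z(S)=\sum_{a\in S}z_a$. Vectors indexed by a subset of $V$ are extended by zeros.

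The reward vectors $r_t\in[0,1]^K$ are independent across rounds, with means $\mu_t$ fixed in advance. In round $t$ the learner plays $a_t$ and observes $r_t(a)$ for $a\in N(a_t)$. The dynamic regret is
$$\mathrm{DR}(T)=\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(a_t)\Big).$$
The notation $\tilde O$ hides absolute constants and fixed powers of $\log(KT)$.

An *era* is an interval $E\subseteq[T]$. Let $L(E)$ be the number of maximal subintervals of $E$ on which $\mu_t$ is constant, and put $L=L([T])$. Let $L_a(E)$ count the rounds $t$ with $t-1,t\in E$ and $\mu_t(a)\ne\mu_{t-1}(a)$.

**Definition 1** (Localized Change Number). For an era $E$ and $k\ge1$, let
$$\kappa(E)=\alpha(\{a:L_a(E)>0\}),\qquad M_k(E)=\min_{U:\,\alpha(U)<k}\ \sum_{a\notin U}L_a(E),$$
$$\Lambda(E)=\sum_{k=1}^{\alpha}\min\{L(E),\,M_k(E)+\kappa(E)+1\}.$$
The localized change number $\Lambda^*$ is the minimum of $\sum_e\Lambda(E_e)$ over all partitions of $[T]$ into eras $E_1,E_2,\dots$.

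Thus $M_k$ counts the changes left outside the best region of independence number less than $k$.

For $1\le m\le L$ and $1\le\kappa\le\alpha$, let $\mathcal E(L,m,\kappa)$ be the class of environments that have at most $L$ segments and can be partitioned into at most $m$ eras, each with $\kappa(E)\le\kappa$. Any number of arms may change in the same round.

**Definition 2** (Change Entropy). Let $\mathrm{STAB}(G)$ be the convex hull of the indicator vectors of independent sets. For $b\in\mathbb R_+^V$, define
$$\Psi(b)=\max_{y\in\mathrm{STAB}(G)}\Big(\sum_a\sqrt{b_ay_a}\Big)^2.$$

On a complete graph, $\Psi(b)=b(V)$. On an edgeless graph, $\log(\Psi(b)/b(V))$ is the Rényi entropy of order $1/2$ of $b/b(V)$. So $\Psi$ is a relative of the graph entropy of Körner (1973).

**Proposition 1.**

(a) *Every environment has $L+\alpha\le2\Lambda^*$ and $\Lambda^*\le\alpha L$.*

(b) *Every environment in $\mathcal E(L,m,\kappa)$ has $\Lambda^*\le2\kappa L+2\alpha\min\{m\kappa,L\}$.*

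(c) *If $L_a([T])\le b_a$ for all $a$, then $\Lambda^*\le(1+\ln\alpha)\Psi(b)+\alpha(\kappa([T])+1)$. If all $b_a\ge1$, the last term is at most $2\Psi(b)$.*

All proofs are in the appendices.

**Definition 3** (Fractional Cover). For $X\subseteq A\subseteq V$, let
$$\tau(X,A)=\min\{z(A):z\in\mathbb R_+^A,\ z(N^-(a))\ge1\text{ for all }a\in X\}.$$
For nonempty $X$, *drawing from the cover of $X$ in $A$* means drawing an arm with probability proportional to a minimizer $z$.

Such a draw observes each arm of $X$ with probability at least $1/\tau(X,A)$.

## 4 Efficient Algorithm: TIGER

Our algorithm is called TIered Guards with Elimination and Restarts (TIGER). It keeps a table of estimates, audits the table at random, and learns where to concentrate the audits. Its parameters are
$$J=\lceil\log_2T\rceil,\qquad s_i=2^{-i},\qquad\lambda=\lceil2\ln(2KJT^2)\rceil,\qquad\nu=\lceil12\ln(4K)\rceil,$$
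$$\beta=\lceil1+132J\nu\log_2(2K+1)\rceil,\qquad\mathcal K=\{1,2,4,\dots,2^{\lceil\log_2K\rceil}\},\qquad H=|\mathcal K|.$$

**The table.** For each arm $a$ and scale $i\in[J]$ there is an entry $\hat\mu_i(a)\in s_i\mathbb Z\cup\{+\infty\}$, initially $+\infty$. An arm is *rewritten* when one of its finite entries is replaced. The table determines nested active sets through $A_1=V$ and
$$u_i(a)=\min_{j\le i}\big(\hat\mu_j(a)+5s_j\big),\qquad g_i=\max_{j\le i}\Big(\max_au_j(a)-10s_j\Big),\qquad A_{i+1}=\{a:u_i(a)\ge g_i\}.\tag{1}$$
We set $g_0=-\infty$.

**Guards and tiers.** For each $k\in\mathcal K$, a subroutine called a *guard* maintains a set $W_k\subseteq V$ whose active members can be covered at cost $\tilde O(k)$. The *tier* of an arm $a$ is the least $k$ with $a\in W_k$.

A guard supports two operations. Show$(A)$ presents an active set to it. Surprise$(a)$ tells it that a change was found at an arm $a\notin W_k$.

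A failed audit raises an *alarm*, whose tier is that of the offending arm. After an alarm of tier at least $k$, the entries of $W_k$ must be *refreshed* by new samples before they are used again. The pending arms are
$$R_{i,k}=\{a\in A_i\cap W_k:\ \hat\mu_i(a)\text{ has not been refreshed since the last alarm of tier}\ge k\}.$$
If there has been no such alarm since the last restart, we count from that restart.

**Periods and slots.** Time is divided into *periods*, during which the table and the guards stay fixed. A period consists of *frames* of $J$ rounds, and the $i$-th round of each frame belongs to *lane* $i$. From the start of the period, lane $i$ groups the frames into *slots* of $\lambda4^i$ frames, and it plays one arm throughout each slot. For each arm observed by the lane, a completed slot yields a *reading*: the average of the lane's samples, rounded to the nearest multiple of $s_i$.

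**Charges and restarts.** A period is charged $1+Y$, where $Y$ is the tier of its alarm, or $0$ if it has none. The accumulated charge $Z$ sets the audit rate and triggers restarts.

For $q=1,2,\dots$, let *group* $q$ be the list $1,2,4,\dots,2^{v}$, where $2^v$ is the largest power of two dividing $q$. Concatenate the groups, and call the partial sums *marks*. TIGER restarts whenever $Z$ reaches or passes a new mark. The periods between two restarts form a *run*.

---

**Algorithm 1** TIGER

**Input:** graph $G$, horizon $T$. Stop after round $T$.

1. Set $Z=0$.
2. Start a run: set all entries to $+\infty$, initialize all guards, and forget past alarms and refreshes.
3. *Plan.* For $i=1,\dots,J$, compute $A_i$ and call Show$(A_i)$ on every guard. If some $R_{i,k}$ is nonempty, set $d=i$ and $R=R_{i,k}$ for the least such $k$, and leave the loop. If this never happens, set $d=J+1$ and compute $A_{J+1}$.
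4. Set $\varepsilon=\sqrt{(Z+\max_a\mathrm{tier}(a))/T}$. Pick a default arm from the last nonempty set among $A_1,\dots,A_d$.
5. *Play* frames, choosing the arm of each slot independently.
   - A slot of lane $i<d$ is an *audit* with probability $\min\{1,\varepsilon/s_i\}$. An audit draws $k$ uniformly from $\mathcal K$, and then draws its arm from the cover of $W_k\cap A_i$ in $A_i$ if this set is nonempty.
   - Lane $d$, if $d\le J$, draws its arm from the cover of $R$ in $A_d$.
   - In all other cases, play the default arm.
6. After each frame, make the following checks.
   - *Alarm.* Suppose that an audit of some lane $i$ has just ended with a reading $x$ of an arm $a\in A_i$ such that $|x-\hat\mu_i(a)|>4s_i$. Choose such a pair $(a,i)$ with the largest tier $Y$. Set $\hat\mu_i(a)=x$, call Surprise$(a)$ on all guards $k<Y$, and end the period.
   - *Refresh.* Otherwise, suppose that the first slot of lane $d$ has just ended. Refresh each $a\in R$ that it observed: if the reading $x$ has $|x-\hat\mu_d(a)|>2s_d$, set $\hat\mu_d(a)=x$, and otherwise keep the entry. Set $Y=0$ and end the period.
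7. When the period ends, add $1+Y$ to $Z$. Go to Step 2 if $Z$ has reached or passed a new mark, and to Step 3 otherwise.

---

Keeping an entry when the new reading is close to it is essential. It makes the active sets take only a few different shapes on the stationary arms, and this is what allows the guards to learn.

Our first guard keeps a weight on each arm. When it misses a change, it promotes the active arms that would have seen it.

---

**Algorithm 2** Winnow guard for tier $k$

**Initial state:** $W_k=V$, and $z_b=1/K$ for all $b$. Let $S$ denote the set of arms rewritten since this initialization.

**Show$(A)$.** If $\tau(A,A)\le2k$, let $C=A$. Otherwise let $C=S\cap A$ if $\tau(S\cap A,A)\le2k$, and $C=\varnothing$ if not. Remove from $W_k$ every $a\in A\setminus C$ with $z(N^-(a)\cap A)<1$, and record $A$ as the *reason* for its removal.

**Surprise$(a)$.** If this is surprise number $\beta k+1$ since initialization, return to the initial state. Otherwise let $A$ be the reason for the removal of $a$, double $z_b$ for all $b\in N^-(a)\cap A$, and set $W_k=V$.

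---

**Theorem 1.** *TIGER with Winnow guards runs in time polynomial in $K$ and $T$. If $G$ is undirected, then in every environment*
$$\mathbb E[\mathrm{DR}(T)]\le\tilde O\big(\sqrt{\Lambda^*T}\big).$$
*If $G$ is directed, then $\mathbb E[\mathrm{DR}(T)]\le\tilde O(\sqrt{\alpha LT})$.*

**Remark 1.** The algorithm never computes an independence number. It only solves the linear programs of Definition 3.

## 5 General Algorithm: TIGER-C

On an undirected graph, a change inside a clique points to all the other members of the clique as useful observers. On a directed graph this can fail. In a transitive tournament, the members that see a given arm may all have become poor already. The following lemma replaces the symmetry.

**Lemma 1** (Containers). *For every $k\ge1$ there is a family $\mathcal F_k$ of at most $(2K+1)^{12k\nu}$ subsets of $V$, depending only on $G$ and $k$, with the following property. For all disjoint $U,B\subseteq V$ with $1\le\alpha(U)\le k$, some $X\in\mathcal F_k$ satisfies*
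$$U\subseteq X\qquad\text{and}\qquad\tau(X\cap B,B)\le32k.$$

We apply the lemma with $U$ the volatile region and $B$ a set of good stationary arms. The container $X$ may be much larger than $U$, but its good stationary members are cheap to watch.

For $X\subseteq V$, let $f_k(X)$ be the fraction of $11J$-tuples from $\mathcal F_k$ whose intersection is $X$. Put $w(X)=\sum_{k=1}^K2^{-k}f_k(X)$. These weights sum to at most one. TIGER-C is Algorithm 1 with the following guards.

---

**Algorithm 3** Container guard for tier $k$

If $k\ge\alpha$, keep $W_k=V$. Otherwise maintain a family $\mathcal V$ and a counter $n$, and let
$$W_k=\{a:\ w(\{X\in\mathcal V:a\in X\})>2^{-n-1}\}.$$

**Initial state:** $\mathcal V=2^V$ and $n=0$.

**Show$(A)$.** Delete from $\mathcal V$ every $X$ with $\tau(X\cap A,A)>34k$.

**Surprise$(a)$.** If $n=\beta k$, return to the initial state. Otherwise delete every $X$ with $a\notin X$, and increase $n$ by one.

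---

**Theorem 2.** *For every directed graph $G$ with all self-loops and every environment, TIGER-C satisfies*
$$\mathbb E[\mathrm{DR}(T)]\le\tilde O\big(\sqrt{\Lambda^*T}\big).$$

Together with Proposition 1, this gives all the upper bounds in the introduction. The running time of TIGER-C is exponential in $K$, up to logarithmic factors in the exponent.

## 6 Lower Bounds

The following results hold on every directed graph with all self-loops. Here $c>0$ is an absolute constant, and the algorithm may know the parameters of the class.

**Theorem 3.** *Let $1\le m\le L$, $1\le\kappa\le\alpha$, and $T\ge\alpha^3L$. For every algorithm, some environment in $\mathcal E(L,m,\kappa)$ has*
$$\mathbb E[\mathrm{DR}(T)]\ge c\sqrt{(\kappa L+\alpha\min\{m\kappa,L\})\,T}.$$

**Theorem 4.** *Let $b_a\in\{0\}\cup\{4,5,\dots\}$ for each arm, and let $T\ge\alpha^3b(V)$. For every algorithm, some environment with $L_a([T])\le b_a$ for all $a$ has*
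$$\mathbb E[\mathrm{DR}(T)]\ge\frac{c\sqrt{\Psi(b)T}}{1+\log_2\alpha}.$$

**Remark 2.** For an algorithm that is not told which arms can change, the additive term in Proposition 1(c) reflects a real cost. For $\alpha\ge4$ and $T\ge\alpha^3\kappa$, the proof of Theorem 3 forces regret $\Omega(\sqrt{\alpha\kappa T})$ with at most $\kappa$ arms that change at most twice each. Those change counts have $\Psi\le2\kappa^2$.

## 7 Conclusion and Future Work

We have determined, up to logarithmic factors and at long horizons, the minimax dynamic regret when changes are confined to unknown regions of a feedback graph. Each change is charged for the independence number of its region, and the whole graph enters only through the cost of locating that region.

Our logarithmic factors are large, and we have not evaluated the algorithms empirically. It remains open whether Theorem 2 can be achieved in polynomial time. The optimal rates at short horizons, and the case of a graph that is not known in advance, are also open.

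## References

Abbasi-Yadkori, Y.; György, A.; and Lazić, N. 2023. A new look at dynamic regret for non-stationary stochastic bandits. *JMLR* 24.

Alon, N.; Awerbuch, B.; Azar, Y.; Buchbinder, N.; and Naor, J. 2009. The online set cover problem. *SIAM J. Comput.* 39(2).

Alon, N.; Cesa-Bianchi, N.; Gentile, C.; Mannor, S.; Mansour, Y.; and Shamir, O. 2017. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.* 46(6).

Auer, P.; Gajane, P.; and Ortner, R. 2019. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *COLT*.

Azizi, M.; Duong, T.; Abbasi-Yadkori, Y.; György, A.; Vernade, C.; and Ghavamzadeh, M. 2022. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.

Besson, L.; Kaufmann, E.; Maillard, O.-A.; and Seznec, J. 2022. Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR* 23.

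Buccapatnam, S.; Eryilmaz, A.; and Shroff, N. B. 2014. Stochastic bandits with side observations on networks. In *SIGMETRICS*.

Caron, S.; Kveton, B.; Lelarge, M.; and Bhagat, S. 2012. Leveraging side observations in stochastic bandits. In *UAI*.

Chen, Y.; Lee, C.-W.; Luo, H.; and Wei, C.-Y. 2019. A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. In *COLT*.

Cohen, A.; Hazan, T.; and Koren, T. 2016. Online learning with feedback graphs without the graphs. In *ICML*.

Garivier, A.; and Moulines, E. 2011. On upper-confidence bound policies for switching bandit problems. In *ALT*.

Harutyunyan, A.; Le, T.-N.; Newman, A.; and Thomassé, S. 2018. Domination and fractional domination in digraphs. *Electron. J. Combin.* 25(3).

Kleitman, D. J.; and Winston, K. J. 1982. On the number of graphs without 4-cycles. *Discrete Math.* 41.

Kocák, T.; and Carpentier, A. 2023. Online learning with feedback graphs: The true shape of regret. In *ICML*.

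Körner, J. 1973. Coding of an information source having ambiguous alphabet and the entropy of graphs. In *6th Prague Conference on Information Theory*.

Levy, O.; Touitou, N.; and Rosenberg, A. 2026. Nonstationary multi-armed bandits with heterogeneous arm classes. arXiv:2611.37460.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2.

Lu, S.; Hu, Y.; and Zhang, L. 2021. Stochastic bandits with graph feedback in non-stationary environments. In *AAAI*.

Luby, M.; Sinclair, A.; and Zuckerman, D. 1993. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.* 47(4).

Mannor, S.; and Shamir, O. 2011. From bandits to experts: On the value of side-observations. In *NIPS*.

Motzkin, T. S.; and Straus, E. G. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17.

Slivkins, A. 2014. Contextual bandits with similarity information. *JMLR* 15.

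Suk, J.; and Kpotufe, S. 2022. Tracking most significant arm switches in bandits. In *COLT*.

Wei, C.-Y.; and Luo, H. 2021. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In *COLT*.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43(3).

Zhang, M. 2026. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

## A Auxiliary Lemmas

The second statement of the next lemma is due to Harutyunyan et al. (2018).

**Lemma 2.** *For nonempty $X$ and $y\in\mathbb R_+^X$,*
$$\sum_{a\in X}y_a\,y(N(a))\ge\frac{y(X)^2}{2\alpha(X)}.$$
*Consequently, $\tau(X,A)\le2\alpha(X)$ whenever $X\subseteq A$.*

*Proof.* Let $\mathbf A$ be the adjacency matrix of the simple undirected graph underlying $G[X]$. The theorem of Motzkin and Straus (1965) states that $y^\top(\mathbf I+\mathbf A)y\ge y(X)^2/\alpha(X)$. Each adjacent pair is joined in at least one direction, so our sum is at least half of this quadratic form.

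The dual of $\tau(X,X)$ maximizes $y(X)$ subject to $y(N(a))\le1$ for all $a\in X$. Any feasible $y$ therefore has $y(X)\ge y(X)^2/(2\alpha(X))$. Finally, $\tau(X,A)\le\tau(X,X)$. □

Say that scale $i<d$ is *wrong* in round $t$ if $|\hat\mu_i(a)-\mu_t(a)|>5s_i$ for some $a\in A_i$.

**Lemma 3.** *Let $i\le d$, and suppose that no scale below $i$ is wrong in round $t$. Then $A_i$ contains every optimal arm of round $t$, and all its arms have gap at most $40s_i$.*

*Proof.* Let $a^*$ be an optimal arm, with mean $\mu^*$. We prove the claim by induction, together with $g_{i-1}\le\mu^*$. The case $i=1$ is clear.

Suppose that it holds up to $i$ and that scale $i$ is not wrong. Arms of $A_i$ have $u_i(a)\le\mu_t(a)+10s_i$, and the other arms have $u_i(a)<g_{i-1}$. Hence $g_i\le\mu^*$. Since $a^*\in A_j$ for all $j\le i$, we have $u_i(a^*)\ge\mu^*$. It follows that $a^*\in A_{i+1}$ and $g_i\ge\mu^*-10s_i$. Every $a\in A_{i+1}\subseteq A_i$ then satisfies
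$$\mu_t(a)\ge u_i(a)-10s_i\ge\mu^*-20s_i=\mu^*-40s_{i+1}.\qquad\square$$

**Lemma 4.** *Consider consecutive planning steps of a run, and let $U$ contain every arm rewritten between the first and the last of them. Fix $i$. Over those steps that compute $A_i$ and have $A_i\not\subseteq U$, the pair $(g_{i-1},A_i\setminus U)$ takes at most $11$ values.*

*Proof.* The case $i=1$ is trivial. Let $i\ge2$, and let $\bar u$ be the function $u_{i-1}$ given by the table at the last step. The entries of an arm $a\notin U$ can only pass from $+\infty$ to a finite value. So $u_{i-1}(a)\ge\bar u(a)$ at every step.

If $a\in A_i$ at some step, then $a\in A_j$ for all $j<i$, and the sets $R_{j,k}$ were found empty. The top tier has $W_k=V$ for both guards (for the Winnow guard, by Lemma 2). So the entries of $a$ below scale $i$ are already finite, and $u_{i-1}(a)=\bar u(a)$. Therefore
$$A_i\setminus U=\{a\notin U:\bar u(a)\ge g_{i-1}\}.$$

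Let $h=\max_{a\notin U}\bar u(a)$. By (1), $g_{i-1}\ge h-10s_{i-1}$. If the displayed set is nonempty, then also $g_{i-1}\le h$. Since $g_{i-1}\in s_{i-1}\mathbb Z$, it has at most $11$ possible values. □

## B Proof of Theorem 1

The analysis uses only the following properties of the guard of tier $k$.

- **(G1)** Within a run, $W_k$ grows only in calls to Surprise. After Show$(A)$, we have $\tau(W_k\cap A,A)\le2\beta k$.
- **(G2)** If $k\ge\alpha$, then $W_k=V$ at all times.
- **(G3)** Consider consecutive periods of a run, and let $U$ be the set of arms rewritten in them. If $\alpha(U)\le k$ and the guard begins them in its initial state, then it receives at most $\beta\alpha(U)$ surprises in them.

By (G2), every tier is less than $2\alpha$, so every period is charged at most $2\alpha$.

A guard returns to its initial state within $\beta k+1$ surprises. Hence, without the assumption on the starting state, (G3) gives a bound of $2\beta k+1\le3\beta k$ surprises.

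**Lemma 5.** *The Winnow guard satisfies (G1) and (G2). If $G$ is undirected, it also satisfies (G3).*

*Proof.* A surprise doubles weights whose total is less than one, so $z(V)\le1+\beta k$. After Show$(A)$, the restriction of $z$ to $A$ covers $(W_k\cap A)\setminus C$, and $\tau(C,A)\le2k$. This proves (G1). If $k\ge\alpha$, Lemma 2 gives $C=A$ in every call, which proves (G2).

For (G3), let $a_1,a_2,\dots$ be the surprises up to and including the next return to the initial state, if any. Let $A^{(n)}$ be the reason for $a_n$. It was shown between surprises $n-1$ and $n$.

At that call we had $\tau(A^{(n)},A^{(n)})>2k$, so $A^{(n)}\not\subseteq U$ by Lemma 2. We also had $S\subseteq U$, so $C=S\cap A^{(n)}$. Hence $a_n$ had not yet been rewritten.

Classify the surprises by the scale $i$ and the threshold $g_{i-1}$ of their reasons. By Lemma 4 there are at most $11J$ classes.

Let $n<n'$ belong to the same class. The arm $a_{n'}$ had not been rewritten when $A^{(n')}$ was shown. So it differs from $a_n$, and its value $u_{i-1}$ was at least as large when $A^{(n)}$ was shown. The thresholds agree, so $a_{n'}\in A^{(n)}$. (For $i=1$ this is immediate.) If $a_{n'}$ is adjacent to $a_n$, its weight is therefore doubled at surprise $n$.

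A weight is doubled only while it is below one, hence at most $H-1$ times. Each arm in a class thus has at most $H-1$ earlier neighbors in that class. Greedy coloring splits the class into $H$ independent subsets of $U$. The number of surprises is at most $11JH\alpha(U)\le\beta\alpha(U)$. In particular, no return to the initial state occurs. □

We next bound the regret by the total charge. From now on $Z$ denotes the final charge. A period cut off by the horizon is charged $1$.

A reading at scale $i$ is *accurate* if it lies within $s_i$ of the average mean over its sampled rounds. By Hoeffding's inequality, a given reading is inaccurate with probability at most
$$2e^{-\lambda/2}\le\frac1{KJT^2}.\tag{2}$$

**Lemma 6.** *Under (G1) and (G2),*
$$\mathbb E[\mathrm{DR}(T)]\le\tilde O(1)\cdot\mathbb E\Big[\sqrt{(Z+L+\alpha)T}\Big].$$

*Proof.* Given the plan of a period, let $i(t)$ be the least wrong scale in round $t$, or $d$ if there is none. By Lemma 3, $A_{i(t)}$ is nonempty. So the default arm and the arms of all lanes $j\ge i(t)$ lie in $A_{i(t)}$. An audit in a lane $j<i(t)$ plays an arm of $A_j$. The regret in round $t$ is therefore at most
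$$40s_{i(t)}+40\sum_js_j\,\mathbb 1\{t\text{ is an audit round of lane }j\}.\tag{3}$$

Whether the period reaches round $t$ depends only on slots that end before $t$. It is independent of the coin of the slot in progress. Since $\varepsilon\le\sqrt{(Z+2\alpha)/T}$ in every period, the second term of (3) contributes at most $40\,\mathbb E\sqrt{(Z+2\alpha)T}$.

To bound $\sum_ts_{i(t)}$, we split the rounds into three types. We view a slot of lane $i$ as an interval of $J\lambda4^i$ rounds. When $i(t)\le J$, let $Q(t)$ be the slot of lane $i(t)$ containing $t$.

*Type 1: $s_{i(t)}\le\varepsilon$.* This includes the case $i(t)=J+1$. These rounds contribute at most $\sqrt{(Z+2\alpha)T}$.

*Type 2: $Q(t)$ is the last slot of its lane in the period, or the means change inside it.* This includes the case $i(t)=d\le J$. Each lane has at most $Z+L$ such slots overall. The contribution is at most
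$$\sum_i\min\Big\{s_iT,\ \frac{(Z+L)J\lambda}{s_i}\Big\}\le4\sqrt{J\lambda(Z+L)T}.$$

*Type 3: all other rounds.* Fix a period and condition on the history up to its plan. Call a potential slot $Q\subseteq[T]$ of a lane $i<d$ *exposed* if $s_i>\varepsilon$, the means are constant on $Q$, and $i(t)=i$ on $Q$. The environment is oblivious, so the exposed slots are determined by the conditioning. They are pairwise disjoint in time.

Let $\Omega_Q$ be the event that the period lasts through the end of $Q$, and write $i_Q$ for the lane of $Q$. The type 3 rounds of this period contribute at most $\sum_Q\mathbb 1\{\Omega_Q\}J\lambda/s_{i_Q}$.

For each exposed $Q$, fix an arm that makes its scale wrong, and let $k_Q$ be the tier of that arm. The event $\Omega_Q$ is independent of the draws and samples of $Q$ in its own lane. By (G1) and (2), with probability at least
$$\frac{\varepsilon}{s_{i_Q}}\cdot\frac1H\cdot\frac1{2\beta k_Q}\cdot\frac12,$$
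the slot is an audit that gives an accurate reading of this arm. On $\Omega_Q$, the period then ends with $Q$, and $Y\ge k_Q$. These outcomes are disjoint for different $Q$. Hence
$$\mathbb E[Y]\ge\sum_Q\Pr(\Omega_Q)\frac{\varepsilon}{4H\beta s_{i_Q}}.$$
So the expected type 3 contribution of the period is at most $4H\beta J\lambda\,\mathbb E[Y]/\varepsilon$.

In period $p$, Step 4 ensures that $\varepsilon_p^2T\ge Y_1+\dots+Y_p$. Thus $\sum_pY_p/\varepsilon_p\le2\sqrt{ZT}$, which completes the proof. □

It remains to bound the charge. Call a period a *refresh period* if it ends with a refresh. Its *targets* are the entries $(a,d)$ with $a\in R$, and we write $\tau_p=\tau(R,A_d)$ for period $p$. Let $\mathcal G$ be the event that both of the following hold.

- All readings are accurate.
- For every entry and every range of consecutive periods in which it is not refreshed, the sum of $1/\tau_p$ over the refresh periods of that range that target it is at most $\lambda$.

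By (2) and a union bound over arms, scales, and starting rounds, the first statement fails with probability at most $1/T$.

For the second, note that whether a period is a refresh period does not depend on the draw in lane $d$. A target is therefore refreshed with conditional probability at least $1/\tau_p$. Fix an entry and a starting period. Since $e^{1/\tau}(1-1/\tau)\le1$, the process
$$\exp\Big(\sum1/\tau_p\Big)\cdot\mathbb 1\{\text{the entry has not yet been refreshed}\}$$
is a nonnegative supermartingale, where the sum runs over the refresh periods so far that target the entry. It ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. A union bound over at most $KJT$ choices gives $\Pr(\mathcal G)\ge1-2/T$.

**Lemma 7.** *Assume $\mathcal G$, and consider an initial sequence of periods of a run that lies inside an era $E$. Under (G1)–(G3), its total charge is $\tilde O(\Lambda(E))$. Under (G1) and (G2) alone, it is $\tilde O(\alpha L(E))$.*

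*Proof.* We drop $E$ from the notation. The terms of the sum defining $\Lambda$ are non-increasing, so
$$k\min\{L,M_k+\kappa+1\}\le\Lambda\qquad(1\le k\le\alpha).\tag{4}$$
Also $\alpha\le\Lambda$, and $L\le\Lambda$ because $M_1\ge L-1$.

*Step 1: rewrites.* Two successive finite values of an entry $(a,i)$ are readings that differ by more than $2s_i$. So the mean of $a$ changes between the start of the first slot and the end of the second. A change lies in at most two such spans of the same entry. Hence arm $a$ is rewritten at most $2JL_a$ times.

Fix $k\ge1$ and scan the periods in order. Call a period a *$k$-break* if the arms rewritten after the previous $k$-break, up to and including this period, have independence number greater than $k$. Let $P_k$ be the number of $k$-breaks.

Let $U^*$ attain $M_{\lceil k/2\rceil}$. Each break comes with $k+1$ independent rewritten arms, of which at least $k/2$ lie outside $U^*$. Therefore
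$$kP_k\le4JM_{\lceil k/2\rceil}.\tag{5}$$

*Step 2: alarms.* Let $n_k$ be the number of alarms of tier $k$. Consider such an alarm at an entry $(a,i)$. The planning step found $R_{i,k}$ empty, so this entry was refreshed after the previous alarm of tier at least $k$.

The entry is thus within $2s_i$ of a reading taken after that alarm, namely its latest refresh or write. It differs from the new reading by more than $4s_i$. Hence a change lies between the two alarms. The same argument applies to the first alarm, counting from the start of the run. So
$$n_k\le L-1.\tag{6}$$

For $k\ge2$, every alarm of tier $k$ is a surprise for guard $k/2$. By (G3), this guard receives at most $\beta\kappa$ surprises before the first $(k/2)$-break, since only changing arms are rewritten. Each break, together with the periods up to the next break, adds at most $1+3\beta k/2\le2\beta k$ surprises. By (5),
$$n_k\le\beta\kappa+2\beta kP_{k/2}\le\beta\kappa+16\beta JM_{\lceil k/4\rceil}.$$
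Combining this with (4) and (6) gives $kn_k\le64\beta J\Lambda$ for every tier $k<2\alpha$. Hence
$$\sum_kkn_k=\tilde O(\Lambda).\tag{7}$$

*Step 3: refresh periods.* Fix a scale $i$, a tier $k$, and a power of two $j$. We count the refresh periods with $d=i$, selected tier $k$, and $j\le\tau_p<2j$. By Lemma 2 and (G1), we may assume $j\le\min\{2\alpha,2\beta k\}$. There are $\tilde O(1)$ such triples.

Call a collection of these periods a *chain* if some target of its last member is a target of every member and is not refreshed from the first member until the last. On $\mathcal G$, a chain has at most $2j\lambda+1\le3j\lambda$ members. We partition the periods into chains in two ways.

(i) Group them by the number of preceding alarms. Between alarms, the sets $W_k$ only shrink, and a refresh at scale $i$ changes none of $A_1,\dots,A_i$. So $d$ never decreases. Within a group, $A_i$ is therefore fixed and $R_{i,k}$ only shrinks, and a refreshed arm leaves it. Each group is a chain, and by (6) there are at most $HL$ groups.

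(ii) Suppose $j\ge4$. Cut the sequence after each $(j/4)$-break and after each alarm of tier at least $k$. This gives at most $1+P_{j/4}+n_{\ge k}$ pieces, where $n_{\ge k}=\sum_{k'\ge k}n_{k'}$.

In a piece, let $U$ be the set of arms rewritten before its last planning step. Then $\alpha(U)\le j/4$. Since $\tau_p\ge j$, Lemma 2 shows that each counted period has a target arm outside $U$. By Lemma 4, the counted periods of the piece fall into at most $11$ groups according to $A_i\setminus U$.

In such a group, take a target arm $a\notin U$ of the last member. At every earlier member, $a$ belongs to $A_i$, because the sets $A_i\setminus U$ agree. It also belongs to $W_k$, which only shrinks within the piece. Its entry has not been refreshed since the last alarm of tier at least $k$. So the group is a chain.

For $j\ge4$, the number of counted periods is therefore at most
$$3j\lambda\min\{HL,\ 11(1+P_{j/4}+n_{\ge k})\}\le33\lambda\Big(j(1+n_{\ge k})+Hj\min\{L,P_{j/4}\}\Big).$$
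By (7),
$$j(1+n_{\ge k})\le2\alpha+2\beta\sum_{k'}k'n_{k'}=\tilde O(\Lambda).$$
By (5) and (4),
$$j\min\{L,P_{j/4}\}\le4Jj\min\{L,M_{\lceil j/8\rceil}\}\le32J\Lambda.$$
For $j\le2$, partition (i) gives at most $6\lambda HL$ periods.

Every period is a refresh period, ends with an alarm, or is cut off by the horizon. Together with (7), this proves the first claim. The second claim follows from (6) and partition (i), neither of which uses (G3). □

**Lemma 8.** *On $\mathcal G$, we have $Z=\tilde O(\Lambda^*)$ under (G1)–(G3), and $Z=\tilde O(\alpha L)$ under (G1) and (G2).*

*Proof.* Let $Z_p$ be the accumulated charge after period $p$, and identify that period with the interval $(Z_{p-1},Z_p]$. The groups of the restart schedule also occupy consecutive intervals of this axis. The first $q$ groups have total length
$$\sum_{v\ge0}2^v\lfloor q/2^v\rfloor\le q(1+\log_2q).$$

Fix an era $E$, and suppose that the periods starting in $E$ meet $x>2$ groups. They contain $x-2$ consecutive groups entirely, with both endpoints. The index of one of these groups is divisible by a power of two that is at least $(x-2)/2$. So these periods contain two consecutive marks at distance at least $(x-2)/2$.

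The periods strictly between those containing the two marks form an initial part of a run, and they lie inside $E$. By Lemma 7,
$$(x-2)/2\le4\alpha+\tilde O(\Lambda(E)),$$
and so $x=\tilde O(\Lambda(E))$.

Summing over an optimal partition into eras shows that $(0,Z]$ meets $q=\tilde O(\Lambda^*)$ groups. Hence $Z\le q(1+\log_2q)=\tilde O(\Lambda^*)$. For the second claim, use the single era $[T]$ and the second part of Lemma 7. □

We always have $Z\le2\alpha T$, so the complement of $\mathcal G$ adds only $O(\sqrt\alpha)$ to the expectation in Lemma 6. Both regret bounds now follow from Lemmas 5, 6, and 8 and Proposition 1(a).

Each period solves $O(JH)$ linear programs with at most $K$ variables and constraints, and there are at most $T$ periods. This gives the running time. ∎

## C Proof of Theorem 2

*Proof of Lemma 1.* For multisets $F,D$ of vertices, let
$$\sigma(v)=\#\{f\in F:f\in N(v)\}+\#\{b\in D:b\in N^-(v)\},\qquad X(F,D)=\{v:\sigma(v)\ge\nu/2\}.$$
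Let $\mathcal F_k$ consist of the sets $X(F,D)$ with $|F|+|D|\le12k\nu$. Each is encoded by $12k\nu$ symbols from an alphabet of size $2K+1$, which gives the size bound.

We first find $y\in\mathbb R_+^U$ and $z\in\mathbb R_+^B$ with $y(U)\le2k$ and $z(B)\le4k$ such that
$$y(N(a))+z(N^-(a))\ge1\quad(a\in U),\qquad\qquad y(N(b))\le\tfrac18\quad(b\in B).\tag{8}$$

Let
$$\mathcal P=\{y\in[0,2]^U:\ y(N(b))\le1/8\text{ for all }b\in B\},\qquad c_a(y)=1-y(N(a)).$$
By Brouwer's theorem, the map sending $y$ to the Euclidean projection of $y+c(y)$ onto $\mathcal P$ has a fixed point $y$. With $c=c(y)$, this point maximizes the linear function $\langle c,\cdot\rangle$ over $\mathcal P$.

If $y_a>1$, then $c_a<0$ because of the self-loop, and lowering $y_a$ would improve the objective. So the constraints $y_a\le2$ are slack. Linear programming duality then gives $z\in\mathbb R_+^B$ with $z(N^-(a))\ge c_a$ for all $a\in U$, and
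$$\frac{z(B)}8=\langle c,y\rangle\le y(U)-\frac{y(U)^2}{2k},$$
where the inequality is Lemma 2. The left side is nonnegative, so $y(U)\le2k$. The right side is at most $k/2$, so $z(B)\le4k$. This establishes (8).

Now put $\mathrm{Poisson}(\nu y_a)$ copies of each $a\in U$ in $F$, and $\mathrm{Poisson}(\nu z_b)$ copies of each $b\in B$ in $D$, all independently. Then $\sigma(v)$ is Poisson with mean $\nu\big(y(N(v))+z(N^-(v))\big)$. Chernoff bounds give the following.

- For $a\in U$ the mean is at least $\nu$, so $\Pr(\sigma(a)<\nu/2)\le e^{-\nu/8}$.
- For $b\in B$ with $z(N^-(b))\le1/8$ the mean is at most $\nu/4$, so $\Pr(\sigma(b)\ge\nu/2)\le(e/4)^{\nu/4}\le e^{-\nu/12}$.

These events have total probability at most $Ke^{-\nu/12}\le1/4$. By Markov's inequality, $|F|+|D|\le12k\nu$ with probability at least $1/2$.

So some $X\in\mathcal F_k$ contains $U$ and has $z(N^-(b))>1/8$ for all $b\in X\cap B$. The vector $8z$ shows that $\tau(X\cap B,B)\le32k$. □

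By Appendix B, it now suffices to verify (G1)–(G3) for the container guard. Property (G2) holds by definition. For $k\ge\alpha$ there are no surprises, and (G1) follows from Lemma 2. So let $k<\alpha$.

A surprise occurs only at an arm outside $W_k$. Hence $w(\mathcal V)\le2^{-n}$ at all times.

Show$(A)$ can only shrink $W_k$. Afterwards, each $X\in\mathcal V$ has a cover $z_X$ of $X\cap A$ in $A$ of total weight at most $34k$. The vector $2^{n+1}\sum_{X\in\mathcal V}w(X)z_X$ covers $W_k\cap A$ and has total weight at most $68k\le2\beta k$. This proves (G1).

For (G3), we may assume $k_0=\alpha(U)\ge1$, since every alarm rewrites an arm. By Lemma 4, the sets $A$ shown to the guard produce at most $11J$ different nonempty sets $B=A\setminus U$. For each of them, take $X_B\in\mathcal F_{k_0}$ from Lemma 1. If there are none, use $B=\varnothing$. Let $X^*$ be the intersection of these containers. Then $U\subseteq X^*$, and
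$$w(X^*)\ge2^{-k_0}|\mathcal F_{k_0}|^{-11J}\ge2^{-\beta k_0}.$$

For any shown $A$, with $B=A\setminus U$, Lemmas 1 and 2 give
$$\tau(X^*\cap A,A)\le\tau(U\cap A,A)+\tau(X^*\cap B,B)\le2k_0+32k_0\le34k.$$
Every surprise lies in $U$. So $X^*$ is never deleted, and $2^{-\beta k_0}\le w(\mathcal V)\le2^{-n}$.

If $n$ reaches $\beta k_0$, then $w(X^*)>2^{-n-1}$, so $U\subseteq W_k$ and no further surprise occurs. This proves (G3). ∎

## D Proof of Proposition 1

(a) Every era has $\Lambda(E)\ge\max\{L(E),\alpha\}$, and $\sum_eL(E_e)\ge L$ for any partition. This gives the first inequality. The single era $[T]$ gives the second.

(b) In an era with $\kappa(E)\le\kappa$, we have $M_k(E)=0$ for $k>\kappa$. So
$$\Lambda(E)\le\kappa L(E)+\alpha\min\{L(E),2\kappa\}.$$
Now sum over the eras, using $\sum_eL(E_e)\le L+m-1\le2L$.

(c) For a nonnegative integer vector $\ell$, let $p_k$ be the largest number of independent sets of size $k$, repetitions allowed, that together use each arm $a$ at most $\ell_a$ times. Fix such a packing, let $n_a$ be the number of times it uses $a$, and put $U_k=\{a:n_a<\ell_a\}$. Maximality gives
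$$\alpha(U_k)<k,\qquad\ell(V\setminus U_k)\le kp_k.\tag{9}$$

**Lemma 9.** $\ \max_kk^2p_k\le\Psi(\ell)\le2(1+\log_2\alpha)^2\max_kk^2p_k$.

*Proof.* If $p_k>0$, then $y_a=n_a/p_k$ defines a point of $\mathrm{STAB}(G)$, and
$$\sum_a\sqrt{\ell_ay_a}\ge\sum_a\frac{n_a}{\sqrt{p_k}}=k\sqrt{p_k}.$$

For the upper bound, note that $U_1=\varnothing$, and that $U_k$ is the support of $\ell$ for $k>\alpha$. So this support is covered by the sets $V_k=U_{2k}\setminus U_k$, where $k\le\alpha$ ranges over powers of two. For $y\in\mathrm{STAB}(G)$, (9) and the Cauchy–Schwarz inequality give
$$\sum_{a\in V_k}\sqrt{\ell_ay_a}\le\sqrt{\ell(V_k)\,y(V_k)}\le\sqrt{2k^2p_k}.$$
There are at most $1+\log_2\alpha$ values of $k$. □

Apply this with $\ell_a=L_a([T])$. By (9) and Lemma 9,
$$M_k([T])\le kp_k\le\Psi(b)/k.$$
Summing over $k\le\alpha$ proves the first claim. If all $b_a\ge1$, the indicator of a maximum independent set gives $\Psi(b)\ge\alpha^2$, which proves the second. ∎

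## E Proofs of Theorems 3 and 4

We use two standard change-of-measure constructions with independent Bernoulli rewards. In both, time is divided into blocks of equal length $h$, and leftover rounds keep the means of the last block.

We fix the means one block at a time, using only the law of the algorithm under the blocks already fixed. The resulting environment is therefore oblivious.

For $\delta\le1/8$ we have $\mathrm{kl}(\frac12,\frac12\pm\delta)\le3\delta^2$. Suppose that we shift the mean of one arm from $1/2$ by $\pm\delta$ in the current block. Let $O$ be the expected number of observations of that arm in the block without the shift. By the chain rule and Pinsker's inequality, if
$$3\delta^2O\le\frac1{16},\tag{10}$$
then the expected number of plays of that arm in the block moves by at most $h/4$.

**Construction I.** Use $n\le T$ blocks, with $h=\lfloor T/n\rfloor$ and one designated arm in each block. All other arms have mean $1/2$. Let $\delta=1/(8\sqrt h)$, so that (10) holds.

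If the designated arm would be played at most $h/2$ times in expectation at mean $1/2$, give it mean $1/2+\delta$. Otherwise give it mean $1/2-\delta$. The block costs at least $\delta h/4$, so the total regret is $\Omega(\sqrt{nT})$. Each designation causes at most two changes of that arm.

**Construction II.** Let $I_1,\dots,I_p$ be independent sets of size $k\ge4$. Let $1\le n\le k/2$, and suppose that $h=\lfloor T/(pn)\rfloor\ge k^3$. Assign $n$ consecutive blocks to each set $I$.

In these blocks, the base means are $1/2$ on $I$ and $0$ elsewhere. In each block, we raise at most one arm of $I$ by $\delta=\frac1{12}\sqrt{k/h}$, and we never raise the same arm twice within these $n$ blocks. Consider the behavior of the algorithm in a block under the base means.

- Suppose that it plays outside $I$ at least $h/k$ times in expectation. Then raise nothing. The block costs at least $h/(2k)\ge\sqrt{kh}/2$.
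- Otherwise, among the at least $k/2$ arms not yet raised, some arm $a$ is played at most $2h/k\le h/2$ times in expectation. Since $I$ is independent, $a$ is observed at most $3h/k$ times in expectation, so (10) holds. Raise $a$. The block costs at least $\delta h/4=\sqrt{kh}/48$.

The total regret is $\Omega(\sqrt{kpnT})$, and there are at most $pn$ segments. Each occurrence of an arm in the list $I_1,\dots,I_p$ causes at most four changes of that arm: entering, rising, falling, and leaving.

*Proof of Theorem 3.* It suffices to force each of the two terms separately.

If $\kappa\le3$, Construction I with $L$ blocks and one fixed designated arm gives $\Omega(\sqrt{\kappa LT})$. If $\kappa\ge4$, Construction II with $p=L$ copies of one independent set of size $\kappa$, and $n=1$, gives the same. In both cases $\kappa([T])\le\kappa$.

If $\alpha\le3$, the second term is dominated by the first up to a constant. Otherwise use Construction II with $p=m$ copies of a maximum independent set and
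$$n=\min\{\kappa,\lfloor L/m\rfloor,\lfloor\alpha/2\rfloor\}.$$
The blocks of each copy form an era in which at most $\kappa$ arms change, so the environment lies in $\mathcal E(L,m,\kappa)$. Since $mn\ge\min\{m\kappa,L\}/3$, the regret is $\Omega(\sqrt{\alpha\min\{m\kappa,L\}T})$.

In all cases, $T\ge\alpha^3L$ ensures the condition on $h$. ∎

*Proof of Theorem 4.* We may assume $b\ne0$. Let $\ell_a=\lfloor b_a/4\rfloor$. Then $\ell_a\ge b_a/7$, so $\Psi(\ell)\ge\Psi(b)/7$. Choose $k$ maximizing $k^2p_k$ for this $\ell$. By Lemma 9, it suffices to force regret $\Omega(\sqrt{k^2p_kT})$.

If $k\le3$, then $k^2p_k\le3\ell(V)$. Use Construction I, designating each arm $a$ exactly $\ell_a$ times.

If $k\ge4$, use Construction II with a maximum packing and $n=\lfloor k/2\rfloor$. Here $p_kn\le\ell(V)$, so $h\ge k^3$.

In both cases, arm $a$ changes at most $4\ell_a\le b_a$ times. ∎
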